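# A nearly tight lower bound for the smoothing Newton method in ε-insensitive regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Gu, Chen, Ko, Lee and Chen solve support vector regression with the squared ε-insensitive loss by a smoothing Newton method that backtracks on the residual, and they prove global and locally quadratic convergence. We determine the worst-case global rate of this method up to logarithmic factors, in exact arithmetic. Fix any admissible parameters, with initial smoothing parameter $\alpha_0<\varepsilon$. From a bounded initial residual, the method reaches residual $\zeta\le 1$ in $O(\kappa^{7/2}/\zeta)$ iterations, where $\kappa$ bounds the condition number. Conversely, for every small $\zeta$ we construct a data set with $O(\log(1/\zeta))$ samples and features and $\kappa=O(\log^2(1/\zeta))$ on which the method, started at the origin, needs $\zeta^{-1}/\mathrm{polylog}(1/\zeta)$ iterations. The iteration count can therefore be exponential in $\sqrt\kappa$, on data for which gradient descent needs $O(\log^3(1/\zeta))$ steps. We also show that, as $\alpha_0\to0$, halving a residual of order one can take $\alpha_0^{-1}/\mathrm{polylog}(1/\alpha_0)$ iterations.

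**Keywords** Support vector regression · ε-insensitive loss function · Smoothing Newton algorithm · Iteration complexity · Condition number

## 1 Introduction

Support vector regression fits an affine function to samples $(A_i,y_i)\in\mathbb R^n\times\mathbb R$, $i=1,\dots,m$, and ignores errors below a tolerance $\varepsilon>0$. Write $\omega=(x,b)$ for the weights and the bias, and let $\bar A$ have the rows $\bar A_i^T=(A_i^T,1)$. With squared loss and a penalty $C>0$, the problem is

$$\min_{\omega\in\mathbb R^{n+1}} f(\omega):=\frac12\|\omega\|^2+\frac C2\sum_{i=1}^m\big[\,|\bar A_i^T\omega-y_i|-\varepsilon\,\big]_+^2. \tag{1}$$

The function $f$ is 1-strongly convex, and its gradient is Lipschitz with constant

$$\kappa:=1+C\|\bar A\|^2 .$$

Lee, Hsieh and Huang [14] smooth (1) with a fixed parameter and apply Newton's method with a line search on the objective. Gu et al. [10] instead treat the smoothing parameter $\alpha$ as an unknown and search on the residual of a system $H(\alpha,\omega)=0$, following the scheme of Qi, Sun and Zhou [16]. They prove global and locally quadratic convergence for all data. They also bound the eigenvalues of the Jacobian independently of $\alpha$ [10, Lemma 4.1], and their experiments favor a very small initial value $\alpha_0$. This suggests that their theorem might be upgraded to a global linear rate depending polynomially on $\kappa$, such as gradient descent has.

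Global linear rates are known for other globalizations. Examples are non-interior path following [5], the path-following smoothing Newton method of Dai et al. [7], and a regularized semismooth Newton method [1]. For semismooth Newton methods applied to support vector regression, see [19].

On the negative side, undamped Newton methods can cycle on piecewise linear equations [2,3], and Newton's method with line search can fail on strictly convex functions [11]. Cartis, Gould and Toint [6] give sublinear lower bounds for nonconvex functions. Closest to our setting, Dussault, Frappier and Gilbert [8] show that a damped Newton-min method can need $n$ iterations on a positive definite complementarity problem of order $n$. Gärtner, Jaggi and Maria [9] construct support vector machines whose regularization paths have exponentially many pieces. We know of no earlier example in which the iteration count of a smoothing Newton method is superpolynomial in the size, the condition number and the number of correct digits taken together.

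In this paper, we give such an example and show that it is nearly the worst possible. For every fixed choice of parameters with $\alpha_0<\varepsilon$ and every large $L$, there is a data set with

$$m,n=O(L),\qquad \kappa=O(L^2),$$

on which the residual, starting from the origin, still exceeds $2^{-L}L^{-23}$ after $2^L$ iterations (Theorem 6.1). An $O(\kappa^{7/2}/\zeta)$ upper bound for reaching residual $\zeta$ matches this up to powers of $L$ (Theorem 3.1). So, with constants polynomial in $m$, $n$ and $\kappa$, the convergence theorem of [10] can be improved to the rate $O(1/k)$ and to no higher power of $1/k$.

The example is a binary counter. Doubling the number of oscillations at each level goes back to Klee and Minty [12] and also underlies the sawtooth networks of [18]. Prescribing the iterates first and fitting a problem to them is the approach of [6], and interpolation by symmetric matrices is used for worst-case analysis in [4]. The difficulty here is to make the damped Newton iteration run the counter exactly, with a Jacobian that is both symmetric and well conditioned.

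Section 2 states the algorithm, and Sect. 3 proves the upper bound. The counter is built in Sect. 4. Section 5 turns it into hard data for small $\alpha_0$, and Sect. 6 does so for fixed parameters. Section 7 compares the bounds with those of other methods. Throughout, $[s]_+=\max\{s,0\}$, $\|\cdot\|$ is the Euclidean or spectral norm, $\preceq$ is the semidefinite order, and arithmetic is exact.

## 2 The smoothing Newton algorithm

For $p\ge2$ and $\alpha>0$, let $h(s,\alpha):=\alpha\chi(s/\alpha)$, where

$$\chi(v)=\begin{cases}0&\text{if } v\le-1,\\[2pt] \frac1{p-1}\Big[\frac{(p-1)(v+1)}p\Big]^p&\text{if } -1<v<\frac1{p-1},\\[2pt] v&\text{if } v\ge\frac1{p-1}.\end{cases}$$

The function $\chi$ is convex, $\chi'$ is $p$-Lipschitz with values in $[0,1]$, and $\chi(0)\le 1$. Since $\partial_\alpha h=\chi(v)-v\chi'(v)$ at $v=s/\alpha$, it follows that

$$[s]_+\le h(s,\alpha)\le[s]_++\alpha,\qquad 0\le\partial_sh\le1,\qquad 0\le\partial_\alpha h\le1. \tag{2}$$

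The smoothing function $\psi_{\varepsilon,p}(u,\alpha)$ of [10] is $h(|u|-\varepsilon,\alpha)$. For $0<\alpha<\varepsilon$ and $z=(\alpha,\omega)$, put $\Psi(u,\alpha):=h(|u|-\varepsilon,\alpha)\operatorname{sgn}(u)$ and

$$F(z):=\omega+C\sum_{i=1}^m\Psi(\bar A_i^T\omega-y_i,\alpha)\bar A_i,\qquad H(z):=\begin{bmatrix}\alpha\\F(z)\end{bmatrix},\qquad\Gamma(z):=\|H(z)\|^2 .$$

This $H$ is the map $H_\psi$ of the second machine in [10]. The smoothing function of the first machine satisfies $\partial_u\phi_\varepsilon=2\psi_{\varepsilon,2}\operatorname{sgn}$. Hence the map $H_\phi$ in [10, (17)] is the case $p=2$ with $2C$ in place of $C$, and our results cover both machines.

**Algorithm 2.1** ([10, Algorithm 4.1])

**Step 0** Choose $\delta,\tau\in(0,1)$, $\sigma\in(0,\frac12)$ and $\alpha_0\in(0,\varepsilon)$ with $\gamma:=\tau\alpha_0<1$. Choose $\omega^0$, and set $z^0=(\alpha_0,\omega^0)$ and $k=0$.

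**Step 1** Solve $H(z^k)+H'(z^k)\Delta z^k=\gamma\min\{1,\Gamma(z^k)\}\,(1,0,\dots,0)^T$.

**Step 2** Let $\theta_k$ be the largest $t\in\{1,\delta,\delta^2,\dots\}$ with

$$\Gamma(z^k+t\Delta z^k)\le[1-2\sigma(1-\gamma)t]\,\Gamma(z^k). \tag{3}$$

**Step 3** Set $z^{k+1}=z^k+\theta_k\Delta z^k$, increase $k$ by one, and return to Step 1.

We read the undefined symbols $\gamma$ and $\lambda_k$ in [10, (25)] as $\tau$ and the step length, in agreement with [16].

The first coordinate of each trial point is a convex combination of $\alpha_k$ and $\gamma\min\{1,\Gamma(z^k)\}$, and $\Gamma(z^k)$ decreases. By induction,

$$0<\gamma\min\{1,\Gamma(z^k)\}\le\alpha_k+t\Delta\alpha_k\le\alpha_k\qquad(0\le t\le1). \tag{4}$$

It is convenient to describe data through one side of the ε-tube. A *term* is an affine function $a^Tx+\beta$, with *normal* $a$ and *offset* $\beta$. Let $\nu:=\sqrt{2C}$. For a finite family $\mathcal T$ of terms, define

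$$F_{\mathcal T}(\alpha,x):=x+\sum_{\mathcal T}h(a^Tx+\beta,\nu\alpha)\,a,\qquad\Gamma_{\mathcal T}(\alpha,x):=\alpha^2+\|F_{\mathcal T}(\alpha,x)\|^2 .$$

A term is *on* at $(\alpha,x)$ if its value exceeds $\nu\alpha$, and *off* if its value is below $-\nu\alpha$. Near such a point it contributes $(a^Tx+\beta)a$ or $0$, respectively. Let $R\mathcal T$ denote the family with all offsets multiplied by $R>0$. Then

$$F_{R\mathcal T}(R\alpha,Rx)=RF_{\mathcal T}(\alpha,x). \tag{5}$$

**Lemma 2.1** *Form a data set from $\mathcal T$ by taking the two samples $\pm(a/\nu,\,-\varepsilon-\beta/\nu)$ for each term. Then the following hold.*

(a) *$\kappa=1+\max\{\|\sum_{\mathcal T}aa^T\|,\ 2C|\mathcal T|\}$.*

(b) *If all terms exceed $-\nu\varepsilon$ at $x$, then $F(\alpha,x,0)=(F_{\mathcal T}(\alpha,x),0)$. Moreover, the direction in Step 1 at $(\alpha,x,0)$ is the one for the map $(\alpha,F_{\mathcal T})$, with zero bias component.*

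*Proof* (a) The matrix $C\bar A^T\bar A$ is block diagonal, with blocks $\sum aa^T$ and $2C|\mathcal T|$.

(b) If a term has value $s>-\nu\varepsilon$, its two samples have errors $\pm(\varepsilon+s/\nu)$, at which $\Psi=\pm h(s,\nu\alpha)/\nu$. Together they contribute $(h(s,\nu\alpha)a,0)$ to $F$. This identity holds in a neighborhood of $(\alpha,x)$. So the stated direction solves the system in Step 1. That system has only one solution, because $H'$ is block triangular and $\partial_\omega F\succeq I$. □

## 3 An upper bound

The upper bound combines (4) with the usual estimate for a damped Newton step (see, e.g., [15]).

**Theorem 3.1** *For any data, any $\omega^0$ and any $\zeta>0$, Algorithm 2.1 has $\|H(z^k)\|\le\zeta$ whenever*

$$k\ \ge\ \frac1{\sigma\delta(1-\gamma)}\max\left\{2,\ \frac{72\,p\,\kappa^{7/2}}{\sqrt C\,\gamma(1-\gamma)}\right\}\left(\|H(z^0)\|+\frac1\zeta\right).$$

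*Proof* Let $r_k=\|H(z^k)\|$. The column of ones gives $m\le\|\bar A\|^2$, so $\|\partial_\alpha F\|\le C\|\bar A\|\sqrt m\le\kappa$ by (2). Since $|\Delta\alpha_k|\le\alpha_k\le r_k$ and $\partial_\omega F\succeq I$, we get $\|\Delta z^k\|\le3\kappa r_k$.

Along a line with direction $(\Delta s,\Delta\alpha)$, the second derivative of $h$ is $\chi''(v)(\Delta s-v\Delta\alpha)^2/\alpha$ almost everywhere, and it vanishes unless $|v|\le1$. For $t\le\frac12$, the trial smoothing parameter is at least $\alpha_k/2$. So the linearization error of $\Psi$ for sample $i$ is at most $2pt^2\big((\bar A_i^T\Delta\omega^k)^2+\Delta\alpha_k^2\big)/\alpha_k$. Summing over the samples, the linearization error of $H$ is at most

$$\frac{2pt^2}{\alpha_k}\,C\|\bar A\|^3\|\Delta z^k\|^2\le\frac{\Lambda t^2r_k^2}{\alpha_k},\qquad\Lambda:=\frac{18\,p\,\kappa^{7/2}}{\sqrt C}.$$

Using $\min\{1,r_k^2\}\le r_k$, we obtain

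$$\|H(z^k+t\Delta z^k)\|\le\big[1-(1-\gamma)t+\Lambda t^2r_k/\alpha_k\big]r_k .$$

If $t\le\min\{\frac12,\frac{(1-\gamma)\alpha_k}{4\Lambda r_k}\}$, the bracket is at most $1-\frac34(1-\gamma)t$. Its square is then at most $1-(1-\gamma)t$, so (3) holds. Hence $\theta_k$ is at least $\delta$ times this minimum.

By (4), $\alpha_k/r_k\ge\gamma\min\{r_k,1/r_k\}$. Taking square roots in (3) gives

$$r_{k+1}\le\big(1-c_*\min\{r_k,1/r_k\}\big)r_k,\qquad c_*:=\sigma\delta(1-\gamma)\min\Big\{\frac12,\frac{\gamma(1-\gamma)}{4\Lambda}\Big\}.$$

If $r_k\ge1$, then $r_k$ drops by at least $c_*$. If $r_k\le1$, then $1/r_k$ grows by at least $c_*$. Therefore $1/r_k-r_k\ge kc_*-r_0$, which proves the claim. □

## 4 A well-conditioned counter

We now construct an equation $s+G[s]_+=g$ in $\mathbb R^{12L}$ on which Newton's method with a small constant step changes the sign pattern at each of $2^L$ successive points. In this section, $L$ is a sufficiently large integer and all implied constants are absolute. Let

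$$N=2^L,\qquad0<\theta\le2^{-L}L^{-3},\qquad q=1-\theta,\qquad\eta=\frac1{4L},\qquad\mu=\frac{c_1}L,$$

where $c_1\in(0,1]$ is fixed in Lemma 4.2.

For a bounded sequence $\hat s$ on $\mathbb Z$, the recursion

$$s(k+1)=s(k)+\theta\,(\hat s(k)-s(k)) \tag{6}$$

has exactly one bounded solution, namely $(\mathcal S\hat s)(k)=\theta\sum_{i\ge0}q^i\hat s(k-1-i)$. We regard $s(k)$ as an iterate and $\hat s(k)$ as the end point of its full Newton step. We choose $\hat s$ first and find $G$ afterwards.

At level $j$, split $\mathbb Z$ into *blocks*, where block $i$ consists of all $k$ with $\lfloor k/2^{L-j}\rfloor=i$. For $1\le j\le L$, put

$$Q=q^{2^{L-j}},\qquad o_1=\theta\,\frac{1+Q^2}{1-Q^2},\qquad o_2=\theta\,\frac{1+Q^4}{1-Q^4}.$$

Then $\theta\le1-Q\le L^{-3}$, and hence $0<o_1,o_2\le1$. For each $r\in\mathbb Z_3$, define four sequences that are constant on blocks:

| $i \bmod 6$ | $2r-1$ | $2r$ | $2r+1$ | $2r+2$ | $2r+3$ | $2r+4$ |
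|---|---|---|---|---|---|---|
| $u$ | $1$ | $-Q$ | $0$ | $0$ | $0$ | $0$ |
| $v$ | $0$ | $0$ | $1+\eta$ | $1-\eta$ | $-(1-\eta)Q$ | $-(1+\eta)Q^3$ |
| $o$ | $-o_1$ | $-o_1$ | $o_2$ | $o_2$ | $o_2$ | $o_2$ |
| $e$ | $1$ | $1$ | $0$ | $0$ | $0$ | $0$ |

The first two blocks of a period form the *short phase*, and the other four form the *long phase*. Let $\varpi_j=\sqrt{2-j/L}$. For each $j$, each $r$ and each of the two pairs

$$(\mu_1,\mu_2)=(1,\mu^4)\quad\text{and}\quad(\mu_1,\mu_2)=(\mu^2,\mu^3), \tag{7}$$

take the two sequences

$$\varpi_j(\mu u-\mu_1v+\mu_2o)\quad\text{(first kind)},\qquad\varpi_j(\mu v-\mu_1u-\mu_2o)\quad\text{(second kind)}. \tag{8}$$

These are the $12L$ coordinates of $\hat s(k)$, and we set $s=\mathcal S\hat s$. The sequence $o$ makes each coordinate step strictly across zero. The first pair in (7) drives the counter, and the second restores the symmetry that $o$ disturbs.

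**Lemma 4.1** *A coordinate of $s$ of the first kind is positive exactly on its short phases. A coordinate of the second kind is positive exactly on its long phases. At every $k$, each coordinate has absolute value at least $\mu^4\theta$ and at most $O(L^{-3})$.*

*Proof* Over a block on which the input equals $a$, the recursion (6) maps $s$ to $Qs+(1-Q)a$. We treat the three inputs in turn.

(i) With input $u$, the value $0$ at the start of a short phase becomes $(1-Q)(Q-Q)=0$ at the start of the long phase. So $\mathcal Su$ vanishes on the long phase and at the first index of the short phase.

(ii) With input $v$, the value $0$ at the start of a long phase becomes

$$(1-Q)\big[(1+\eta)Q^3+(1-\eta)Q^2-(1-\eta)Q^2-(1+\eta)Q^3\big]=0 .$$

So $\mathcal Sv$ vanishes on the short phase and at the first index of the long phase.

(iii) With input $o$, the value $\theta$ moves monotonically to $-\theta$ over the short phase, and back to $\theta$ over the long phase. So $|\mathcal So|\le\theta$.

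In (i) and (ii), the input is at least $\frac12$ on the first half of its phase and at most $-\frac12$ on the second half. Run (6) forward from the initial zero and backward from the final zero. This shows that the solution is at least $\theta/2$ at every index of that phase except the first. It is also $O(N\theta)=O(L^{-3})$.

Both pairs in (7) satisfy $4\mu_2\le\min\{\mu,\mu_1\}$. Hence $\mu\mathcal Su-\mu_1\mathcal Sv+\mu_2\mathcal So$ is at least $\mu_2\theta$ on the short phase and at most $-\mu_2\theta$ on the long phase. The second kind follows by exchanging $\mu$ with $\mu_1$ and changing the sign. □

Let $D(k)$ be the diagonal 0–1 matrix that marks the positive coordinates of $s(k)$, and put

$$\lambda(k):=D(k)\hat s(k),\qquad\xi(k):=\lambda(k)-\hat s(k).$$

By Lemma 4.1, apart from the factor $\varpi_j$, the coordinates of $(\lambda,\xi)$ for the two kinds are

$$\big(\mu u-\mu_2o_1e,\ \ \mu_1v-\mu_2o_2(1-e)\big),\qquad\big(\mu v-\mu_2o_2(1-e),\ \ \mu_1u-\mu_2o_1e\big). \tag{9}$$

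A *contrast* is a functional $\ell(a)=\sum_{k=0}^{N-1}\ell_ka(k)$ with $\sum_k\ell_k=0$. We apply it to vector sequences coordinatewise.

**Lemma 4.2** *There is an absolute constant $c_1\in(0,1]$ such that, for large $L$ and all contrasts $\ell,\ell'$, the following hold.*

(a) $\ell(\lambda)^T\ell'(\xi)=\ell'(\lambda)^T\ell(\xi)$.

(b) $\ell(\lambda)^T\ell(\xi)\ge2\|\ell(\lambda)\|^2+2\mu^2\|\ell(\xi)\|^2$.

*Proof* (a) Write $a\wedge a'=\ell(a)\ell'(a')-\ell'(a)\ell(a')$. Contrasts annihilate constants, so we may replace $1-e$ by $-e$ in (9). Apart from the factor $\varpi_j^2$, the two coordinates in (9) contribute the following amount to the difference of the two sides:

$$\begin{aligned}&(\mu u-\mu_2o_1e)\wedge(\mu_1v+\mu_2o_2e)+(\mu v+\mu_2o_2e)\wedge(\mu_1u-\mu_2o_1e)\\&\qquad=(\mu-\mu_1)\mu_2\,\big[o_2\,u\wedge e+o_1\,e\wedge v\big].\end{aligned}$$

The two pairs in (7) cancel, since $(\mu-1)\mu^4+(\mu-\mu^2)\mu^3=0$.

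(b) For $0\le j\le L$, let $E_j\in\mathbb R^3$ list the sums of the $\ell_k$ over the level-$j$ blocks in each residue class modulo 3. The indices $0,\dots,N-1$ form a single block at level $0$, so $E_0=0$.

Fix $j\ge1$. Let $X_r$ and $Y_r$ be the sums of the $\ell_k$ over the level-$j$ blocks with $i\equiv2r-1$ and $i\equiv2r\pmod 6$, respectively. Block $i$ at level $j-1$ is the union of blocks $2i$ and $2i+1$ at level $j$. Therefore, up to order,

$$E_{j-1}=(Y_r+X_{r+1})_{r\in\mathbb Z_3},\qquad E_j=(Y_r+X_{r-1})_{r\in\mathbb Z_3}. \tag{10}$$

Put $d_r=X_r-Y_r$ and $Z_j=d_0+d_1+d_2$. Let $T_j$ be the value of $\sum_r\ell(u)\ell(v)$ when $Q$ is replaced by $1$ in the table. Then

$$\begin{aligned}T_j&=\sum_r(X_r-Y_r)\big[X_{r+1}+Y_{r+1}-X_{r-1}-Y_{r-1}+\eta(d_{r+1}+d_{r-1})\big]\\&=2\sum_rY_r(X_{r-1}-X_{r+1})+\eta\Big(Z_j^2-\sum_rd_r^2\Big)\\&=\|E_j\|^2-\|E_{j-1}\|^2+\eta\Big(Z_j^2-\sum_rd_r^2\Big).\end{aligned}$$

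The leading part telescopes over the levels, which is why the condition number will not grow geometrically.

We have $3\sum_r d_r^2=Z_j^2+\sum_r(d_{r+1}-d_r)^2$ and $d_{r+1}-d_r=(Y_r+X_{r+1})-(Y_{r+1}+X_r)$. With (10), this gives

$$T_j\ge\|E_j\|^2-\|E_{j-1}\|^2+\tfrac{2\eta}3\big(Z_j^2-\|E_j\|^2-\|E_{j-1}\|^2\big).$$

The weights $\varpi_j^2$ lie in $[1,2]$ and decrease by $1/L$ per level. Since $E_0=0$, summation by parts yields

$$\sum_{j=1}^L\varpi_j^2T_j\ge\Big(\frac1L-\frac{8\eta}3\Big)\sum_{j=1}^L\|E_j\|^2+\frac{2\eta}3\sum_{j=1}^LZ_j^2\ge\frac1{6L}\sum_{j=1}^L\big(\|E_j\|^2+Z_j^2\big).$$

The linear map $(X,Y)\mapsto(E_{j-1},E_j,Z_j)$ is the same at every level, and it is injective. Indeed, if both vectors in (10) vanish, then all $X_r$ are equal, $Y_r=-X_r$, and $Z_j=6X_0$. Let $\Omega$ be the sum of $\sum_r(X_r^2+Y_r^2)$ over all levels. We conclude that $\sum_j\varpi_j^2T_j\ge c_0\Omega/L$ for an absolute constant $c_0>0$.

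Now use (9), together with $1-Q\le L^{-3}$ and $\mu\le1/L$. For large $L$,

$$\ell(\lambda)^T\ell(\xi)=2\mu\sum_j\varpi_j^2T_j+O(\mu^3+\mu L^{-3})\,\Omega\ \ge\ \frac{c_0\mu}L\,\Omega .$$

Also by (9), the right side of (b) is at most $c_0'\mu^2\Omega$ for an absolute constant $c_0'$. Neither $c_0$ nor $c_0'$ depends on $c_1$, so we may take $c_1=\min\{1,c_0/c_0'\}$. □

**Lemma 4.3** (Krein's extension theorem [13]; see also [17, Sect. 125]) *Let $V\subseteq\mathbb R^d$ be a subspace. Let $U_0:V\to\mathbb R^d$ be linear, with $a^TU_0a'=a'^TU_0a$ and $\|U_0a\|\le\varrho\|a\|$ for all $a,a'\in V$. Then $U_0$ extends to a symmetric matrix $U$ with $\|U\|\le\varrho$.*

**Proposition 4.1** *There are a symmetric matrix $G$ with $I\preceq G\preceq\mu^{-2}I$ and a vector $g$ such that*

$$\hat s(k)+GD(k)\hat s(k)=g\qquad(0\le k<N). \tag{11}$$

*Proof* By Lemma 4.2(b), every contrast satisfies

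$$\|\ell(\lambda)-\mu\ell(\xi)\|^2\le\frac{1-4\mu}{1+4\mu}\,\|\ell(\lambda)+\mu\ell(\xi)\|^2 .$$

So $\ell(\lambda)+\mu\ell(\xi)\mapsto\ell(\lambda)-\mu\ell(\xi)$ is a well-defined linear map on a subspace. It is symmetric by Lemma 4.2(a). Extend it to $U$ by Lemma 4.3, and set $M=\mu^{-1}(I-U)(I+U)^{-1}$. Then $M$ is symmetric and $M\ell(\lambda)=\ell(\xi)$ for every contrast.

Each eigenvalue $t$ of $\mu M$ satisfies $\big(\frac{1-t}{1+t}\big)^2\le\frac{1-4\mu}{1+4\mu}$, that is, $t\ge2\mu(1+t^2)$. Thus $2I\preceq M\preceq\frac12\mu^{-2}I$. Put $G=M-I$. Every contrast annihilates the sequence $M\lambda-\xi=\hat s+GD\hat s$, so this sequence is constant on $0\le k<N$. □

## 5 The first family of hard data sets

Next we make the line search choose the step $\theta$. We add two terms that are off at every iterate, one of which is switched on by any longer trial step. In this section, the implied constants and the threshold for $L$ may depend on $C$, $\varepsilon$ and $\delta$ only. Let $\theta$ be the power of $\delta$ in $(\delta2^{-L}L^{-3},\,2^{-L}L^{-3}]$.

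**Proposition 5.1** *For large $L$, there are a family $\mathcal C$ of $12L+5$ terms on $\mathbb R^{12L+2}$, a number $\Phi$ with $L\le\Phi=O(L)$, and points $x(k)$, $\hat x(k)$ with the following properties. Write $x(k,t)=x(k)+t(\hat x(k)-x(k))$, and let $0\le k<N$ and $0<\alpha'\le\alpha\le2^{-L}L^{-8}$.*

(a) *We have $x(0)=0$, $x(k,\theta)=x(k+1)$ and $\|\sum_{\mathcal C}aa^T\|=O(L^2)$, and all offsets are $O(L)$. For $0\le t\le1$, $\|x(k,t)\|=O(L)$ and all terms are at least $-O(L^{1/2})$ at $x(k,t)$.*

(b) *Every term is on or off at $(\alpha,x(k))$. The affine function of $x$ that agrees with $F_{\mathcal C}$ near this point vanishes at $\hat x(k)$. Moreover, $5\Phi\le\|F_{\mathcal C}(\alpha,x(k))\|\le5.5\,\Phi$.*

(c) $\Gamma_{\mathcal C}(\alpha',x(k,\theta))\le(1-\theta)\,\Gamma_{\mathcal C}(\alpha,x(k))$.

(d) $\Gamma_{\mathcal C}(\alpha',x(k,t))>\Gamma_{\mathcal C}(\alpha,x(k))$ *for $\theta/\delta\le t\le1$.*

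*Proof* We first construct the family. By (8), (9) and Lemma 4.1,

$$\|\hat s(k)\|=O(L^{1/2}),\qquad\|\lambda(k)\|=O(\mu L^{1/2}),\qquad\|s(k)\|=O(L^{-5/2}).$$

Put $w=G^{-1/2}(s(0)-g)$. Since $g=\hat s(0)+G\lambda(0)$, we have $\|w\|=O(L^{1/2})$. Equation (11) also gives $\hat s(0)^TG^{-1}g\ge\|G^{-1/2}\hat s(0)\|^2$. Hence $\|G^{-1/2}g\|\ge\mu\|\hat s(0)\|\ge\mu/2$, and so $\|w\|\ge\mu/4$. Define

$$B=I+\frac{ww^T}{\|w\|^2},\qquad W=G^{1/2}B^{1/2},$$

so that $\|W\|=O(L)$ and $\|W^{-1}\|\le1$. Write $x=(\tilde x,x_1,x_2)\in\mathbb R^{12L}\times\mathbb R\times\mathbb R$, and set

$$\begin{aligned}x(k)&=\big(W^{-1}(s(k)-s(0)),\ -(1-q^k)\Phi,\ -(1-q^k)\Phi\big),\\ \hat x(k)&=\big(W^{-1}(\hat s(k)-s(0)),\ -\Phi,\ -\Phi\big).\end{aligned}$$

Here $\Phi=c_2L$, where the absolute constant $c_2\ge1$ is fixed in (13) below.

Let $\mathbf 1_*$ be the indicator vector of the three coordinates of the second kind with $j=L$ and $\mu_1=1$. Shifting $k$ by 2 permutes these coordinates, so $\mathbf 1_*^Ts(k)$ has period 2. Its increment from $k=0$ to $k=1$ is $\theta y$, where $y=\mathbf 1_*^T(\hat s(0)-s(0))=1+O(1/L)$. Put $\pi=W^T\mathbf 1_*/y$. Then $\|\pi\|=O(L)$, and $\pi^T\tilde x(k)$ equals $0$ for even $k$ and $\theta$ for odd $k$.

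Let $\bar\theta=\frac12(\theta+\theta/\delta)$ and $K=62\Phi/(1-\delta)$. The family $\mathcal C$ consists of:

- (T1) the $12L$ coordinates of $W\tilde x+s(0)$;
- (T2) $w^T\tilde x/\|w\|+\sqrt2\,\|w\|$;
- (T3) $x_1+2\Phi$ and $2x_2+\frac52\Phi$;
- (T4) $\pi^T\tilde x+K(x_2-x_1)-\bar\theta$ and $\theta-\pi^T\tilde x+K(x_2-x_1)-\bar\theta$.

(a) The identity $x(k,\theta)=x(k+1)$ follows from (6). Consequently, at $x(k,t)$ the two terms (T4) have the values

$$t-\bar\theta\quad\text{and}\quad\theta-t-\bar\theta \tag{12}$$

in some order. At the same point, the terms (T3) are at least $\Phi/2$, and the terms (T1) and (T2) are $O(L^{1/2})$. The remaining claims follow because $\|W\|$, $\|\pi\|$, $K$ and $\Phi$ are $O(L)$.

(b) For large $L$, we have $\nu\alpha<\mu^4\theta<\bar\theta-\theta$. At $x(k)$, the terms (T1) have the values $s(k)$, so by Lemma 4.1 they are on or off according to $D(k)$. The term (T2) is at least $\mu/4$ and is on. The terms (T3) are on, and the terms (T4) are off.

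Write $s=W\tilde x+s(0)$, and note that $B^{1/2}w=\sqrt2\,w$. Near $(\alpha,x(k))$, the first block of $F_{\mathcal C}$ is

$$B\tilde x+\sqrt2\,w+W^TD(k)s=B^{1/2}G^{-1/2}\big(s+GD(k)s-g\big).$$

By (11), this expression vanishes at $\hat x(k)$. At $x(k)$ its norm is $O(L^{1/2})$. The last two coordinates of $F_{\mathcal C}$ are $2(x_1+\Phi)$ and $5(x_2+\Phi)$. They vanish at $\hat x(k)$ and equal $q^k\Phi\,(2,5)$ at $x(k)$. Since $1-L^{-3}\le q^k\le1$ and $5<\sqrt{29}<5.5$, part (b) follows.

(c) Let $F_0=F_{\mathcal C}(\alpha,x(k))$ and $F_t=F_{\mathcal C}(\alpha',x(k,t))$ for $\theta\le t\le1$. Let $P_0$ and $P_t$ denote the sum of $\tilde x$ and the contributions of (T1) and (T2) at these two points. By (2), when the value of one of these terms changes by $\Delta$, the corresponding $h$ changes by at most $|\Delta|+\nu\alpha\le|\Delta|+t$. The vector of values changes by $O(tL^{1/2})$, as does $\tilde x$. Hence

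$$\|P_0\|\le c_2L^{1/2},\qquad\|P_t-P_0\|\le c_2\,tL^{3/2} \tag{13}$$

for an absolute constant $c_2\ge1$. The vectors $P_0$ and $P_t$ do not involve $\Phi$ or $K$, so this choice of $c_2$ is not circular. From (13),

$$|P_0^T(P_t-P_0)|\le t\Phi^2,\qquad\|P_\theta\|^2\le\|P_0\|^2+3\theta\Phi^2,\qquad\alpha^2+\|P_0\|^2\le\Phi^2 .$$

At $t=\theta$, the terms (T4) are still off by (12). So the left side of (c) minus the right side is at most

$$\theta(\alpha^2+\|P_0\|^2)+3\theta\Phi^2-29\,\theta(1-\theta)q^{2k}\Phi^2<0 .$$

(d) The inner product of $F_0$ with either normal in (T4) is $\pm\pi^TP_0+3Kq^k\Phi$. This is at least $K\Phi$, since $|\pi^TP_0|=O(L^{3/2})$. For $t\ge\theta/\delta$, one of the values in (12) is at least $(1-\delta)t/2$. Using $h(s,\cdot)\ge[s]_+$, we obtain

$$F_0^T(F_t-F_0)\ge-t\Phi^2-29\,t\Phi^2+\tfrac12(1-\delta)\,tK\Phi=t\Phi^2 .$$

Therefore $\|F_t\|^2\ge\|F_0\|^2+2t\Phi^2>\|F_0\|^2+\alpha^2$. □

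**Theorem 5.1** *Fix $C,\varepsilon>0$ and $\delta\in(0,1)$. For every large $L$, there is a data set with $m,n=O(L)$ and $\kappa=O(L^2)$ with the following property. For all $p\geq 2$, $\sigma\in(0,\frac12)$, $\tau\in(0,1)$ and $0<\alpha_0\le2^{-L}L^{-10}$, Algorithm 2.1 started at $\omega^0=0$ satisfies*

$$1<\|H(z^k)\|<2\qquad(0\le k<2^L).$$

*Proof* Take the data set of $R\mathcal C$ with $R=1/(3\Phi)$. At the points $Rx(k,t)$, all terms are at least $-O(L^{-1/2})>-\nu\varepsilon$, so Lemma 2.1 applies. By (4), all smoothing parameters that occur are at most $\alpha_0\le2^{-L}L^{-8}R$.

Suppose that $\omega^k=(Rx(k),0)$ with $k<N$, as is the case for $k=0$. By (5) and Proposition 5.1(b), the Newton direction in $x$ is $R(\hat x(k)-x(k))$. The steps $1,\delta,\dots,\theta/\delta$ fail (3) by part (d). The step $\theta$ satisfies (3) by part (c), since $2\sigma(1-\gamma)<1$. Thus $\omega^{k+1}=(Rx(k+1),0)$. The bounds on the residual follow from part (b). □

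## 6 The second family of hard data sets

We now fix all of $C,\varepsilon,p,\delta,\sigma,\tau,\alpha_0$, and constants may depend on them. The counter needs a small $\alpha$, so the algorithm must first reduce $\alpha$ without disturbing $x$. The next lemma hides a family of terms from the algorithm at finitely many values of $\alpha$.

**Lemma 6.1** *Let $\alpha_1,\dots,\alpha_I>0$ satisfy $\alpha_{k+1}\le\gamma\alpha_k$ for $0\le k<I$ and $\alpha_{k+1}\le\alpha_k^2$ for $0\le k<I-1$. Let $\mathcal T$ be a family whose normals sum to zero, and put $V=\sum_{\mathcal T}\|a\|\,|\beta|$. Then $3(I+1)$ terms can be added so that the enlarged family $\mathcal T'$ has the following properties.*

(a) *$F_{\mathcal T'}(\alpha_k,0)=0$ and $\partial_\alpha F_{\mathcal T'}(\alpha_k,0)=0$ for $0\le k\le I$.*

(b) *The new offsets lie in $[-\nu\alpha_0,-\gamma\nu\alpha_I]$. The norms of the new normals sum to $O(V/\alpha_I)$, with a constant independent of $I$ and $\mathcal T$.*

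*Proof* (a) Let $\mathbf p(v)=(1,\chi(v),v\chi'(v))^T$. On $(-1,-\gamma)$, its coordinates span the same space as $1$, $(1+v)^p$ and $(1+v)^{p-1}$. So we can fix $v_1,v_2,v_3$ in this interval such that the vectors $\mathbf p(v_i)$ are linearly independent.

For $k=I,I-1,\dots,0$ in turn, add three terms with offsets $v_i\nu\alpha_k$. Choose their normals so that

$$\sum a\,\mathbf p\big(\beta/(\nu\alpha_k)\big)^T=0, \tag{14}$$

where the sum runs over all terms present after this stage. The first column of (14) says that the normals still sum to zero. The other two columns give (a) at $\alpha_k$ for the terms present. A term added afterwards, at a stage $k'<k$, has offset $v_i\nu\alpha_{k'}<-\nu\alpha_k$. It is off at $(\alpha_k,0)$, so (a) is preserved.

(b) The claim on the offsets is immediate. Let $V_k$ be the sum of $\|a\||\beta|$ after stage $k$, with $V_{I+1}=V$. Before stage $k$, the normals sum to zero, and $\|\mathbf p(v)-\mathbf p(0)\|\le\sqrt2\,|v|$ for all $v$. So the old terms contribute $O(V_{k+1}/\alpha_k)$ to (14). Hence there is a constant $c\ge1$ such that the three new normals have total norm at most $cV_{k+1}/\alpha_k$, and $V_k\le cV_{k+1}$. The total over all stages is at most

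$$\frac{cV}{\alpha_I}\sum_{k=0}^Ic^{I-k}\,\frac{\alpha_I}{\alpha_k}.$$

Every ratio $\alpha_{i+1}/\alpha_i$ is at most 1, and for $i<I-1$ it is at most $\alpha_i\le\gamma^i\alpha_0$. So all but $O(1)$ of the ratios are at most $1/(2c)$, and the last sum is $O(1)$. □

**Theorem 6.1** *Fix $C,\varepsilon>0$, $p\ge2$ and any parameters allowed in Step 0. For every large $L$, there is a data set with $m=O(L)$, $n=12L+3$ and $\kappa=O(L^2)$ on which Algorithm 2.1, started at $\omega^0=0$, has $\|H(z^0)\|=\alpha_0$ and*

$$\min\big\{\|H(z^k)\|,\ \|\nabla f(\omega^k)\|\big\}>2^{-L}L^{-23}\qquad(0\le k\le2^L).$$

*Proof* We choose the smoothing parameters, build the data, and then follow the iterates.

(i) *The smoothing parameters.* Let $\rho_*=2^{-L/2}L^{-7}$. Define $\alpha_{k+1}=\gamma\min\{1,\alpha_k^2\}$ until the first index $J$ with $\alpha_J\le\rho_*/L$. Since $\alpha_{k+1}\le\gamma\alpha_k$, we have $1\le J=O(L)$. Put $\rho=\min\{\rho_*,\alpha_{J-1}/L\}$. Then

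$$\rho_*/L^2\le\rho\le\rho_*,\qquad L\alpha_J\le\rho\le\alpha_{J-1}/L. \tag{15}$$

The inequality $L\alpha_J\le\rho$ is clear if $\rho=\rho_*$. Otherwise it follows from $L\alpha_J\le L\alpha_{J-1}^2=L^3\rho^2\le\rho$. Define further

$$\alpha_{J+1}=\gamma(\alpha_J^2+\rho^2),\qquad\alpha_{J+2}=\gamma\alpha_{J+1}^2,\qquad R=\alpha_{J+1}L^{-5}.$$

Since $\alpha_J<\gamma$, we have $\alpha_J=\gamma\alpha_{J-1}^2\ge\gamma L^2\rho^2$. Also $\gamma\rho^2\le\alpha_{J+1}\le2\gamma\rho^2$. With (15), this gives, for large $L$,

$$\alpha_{J+1}\le\gamma\alpha_J,\qquad\alpha_{J+2}\le2^{-L}L^{-8}R,\qquad R\ge\gamma\,2^{-L}L^{-23}. \tag{16}$$

(ii) *The data.* We use two families on disjoint variables.

The first has a single variable $x_0$, and its role is to set the value of $\alpha_{J+1}$. Start with the terms $x_0+\rho$ and $-x_0-2\rho$, and apply Lemma 6.1 with $I=J-1$. By (15), the added normals have total norm $O(1)$, and the added offsets are at most $-\gamma\nu L\rho$. So for $\alpha\le\alpha_J$ and $-\rho/2\le x_0\le0$, the term $x_0+\rho$ is on and all the others are off. There, the residual of this family is $2x_0+\rho$.

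The second family has the variable $x\in\mathbb R^{12L+2}$. For each term of $\mathcal C$ with normal $a$, adjoin the term $-a^Tx-L^3$, and then multiply all offsets by $R$. The normals now sum to zero, and $V=O(RL^5)=O(\alpha_{J+1})$. Apply Lemma 6.1 with $I=J+1$. The added normals again have total norm $O(1)$.

At the points $Rx(k,t)$, the adjoined terms equal $-RL^3+O(RL^2)$, and the terms from Lemma 6.1 are at most $-\gamma\nu RL^5+O(RL)$. So for $\alpha\le\alpha_{J+2}$ all of them are off, and the second family acts there as $R\mathcal C$.

Take the data set of the union of the two families. By Lemma 2.1(a), it has the stated size and $\kappa=O(L^2)$. At every point considered below, all terms are at least $-\nu\alpha_0-o(1)>-\nu\varepsilon$, so Lemma 2.1(b) applies.

(iii) *The first $J+2$ steps.* We claim that these are full steps, and that in the coordinates $(\alpha,x_0,x)$,

$$z^k=(\alpha_k,0,0)\quad(k\le J),\qquad z^k=(\alpha_k,-\rho/2,0)\quad(k=J+1,\,J+2).$$

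By Lemma 6.1(a), the direction at these points has $\Delta x=0$ for $k\le J+1$ and $\Delta x_0=0$ for $k<J$. By (ii), $\Delta x_0=-\rho/2$ for $k=J$ and $\Delta x_0=0$ for $k=J+1$. The values of $\Gamma$ at the listed points are

$$\alpha_0^2,\ \dots,\ \alpha_{J-1}^2,\qquad\alpha_J^2+\rho^2,\qquad\alpha_{J+1}^2,\qquad\alpha_{J+2}^2+O(R^2L^2).$$

So full steps produce exactly the smoothing parameters chosen in (i). By (15) and (16), each value in this list is at most $\gamma$ times the preceding one. Since $\gamma\le1-2\sigma(1-\gamma)$, every full step satisfies (3), and the claim follows.

(iv) *The next $2^L$ steps.* From now on, $\alpha\le\alpha_{J+2}\le2^{-L}L^{-8}R$ by (4) and (16). The variable $x_0$ stays at $-\rho/2$, where its residual is zero. The induction in the proof of Theorem 5.1 shows that the $x$-block of $z^{J+2+k}$ is $Rx(k)$ for $0\le k<N$. By Proposition 5.1(b) and (16), the residual at these iterates is at least $5RL>2^{-L}L^{-23}$. The earlier residuals are larger.

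Finally, the $x$-block of each of $z^0,\dots,z^{J+1+N}$ is one of these points $Rx(k)$. The corresponding block of $\nabla f$ is the limit of that block of $F$ as $\alpha\to0$. So its norm is also at least $5RL$. □

**Corollary 6.1** *With the parameters fixed as in Theorem 6.1, for every small $\zeta>0$ there is a data set with $m,n=O(\log(1/\zeta))$ and $\kappa=O(\log^2(1/\zeta))$ on which Algorithm 2.1, started at the origin, needs more than*

$$\frac1{2\,\zeta\,\log_2^{23}(1/\zeta)}$$

*iterations to reach $\|H(z^k)\|\le\zeta$. On every data set with $\kappa=O(\log^2(1/\zeta))$ and $\|H(z^0)\|=O(1)$, it needs at most $O(\zeta^{-1}\log^7(1/\zeta))$ iterations.*

*Proof* Apply Theorem 6.1 with the largest $L$ such that $2^{-L}L^{-23}\ge\zeta$. Then $L+1\le\log_2(1/\zeta)$ and $2^{L+1}(L+1)^{23}>1/\zeta$, which gives the lower bound. The upper bound is Theorem 3.1. □

## 7 Comparisons

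We close with three comparisons and the limits of the results.

1. On the data of Theorem 6.1, $\|\nabla f(0)\|\le1$. Gradient descent with step $1/\kappa$ multiplies $\|\nabla f\|$ by at most $1-1/\kappa$ per step. It reaches the accuracy $2^{-L}L^{-23}$ in $O(L^3)$ steps, whereas Algorithm 2.1 needs more than $2^L=2^{\Omega(\sqrt\kappa)}$.

2. The slowdown comes from the merit function. Take any direction $-M^{-1}\nabla f$ with $I\preceq M\preceq\kappa I$, and apply the Armijo rule to $f$ itself, as in the Newton–Armijo approach of [14]. Every step $t\le1/\kappa$ is then acceptable, so $f$ decreases by at least $\sigma\delta\|\nabla f\|^2/\kappa^2$ per iteration. Hence $O(L^5)$ iterations suffice on the same data.

3. The experiments in [10] favor small $\alpha_0$ and large $p$. By Theorem 5.1, a small $\alpha_0$ can cost nearly $1/\alpha_0$ iterations for a single halving of the residual, whatever $p$ is. For fixed $\tau$, the factor $1/\gamma=1/(\tau\alpha_0)$ in Theorem 3.1 is therefore sharp up to logarithms.

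4. Our data depend on the target accuracy and on the parameters, so the results are consistent with the quadratic convergence proved in [10] for each fixed data set. We have not optimized the exponents $23$ and $7/2$, and we make no claim about rounding errors or typical data. We do not know whether $\kappa=O(L^2)$ can be replaced by $\kappa=o(L^2)$.

## References

1. Alphonse, A., Dvurechensky, P., Papadopoulos, I.P.A., Sirotenko, C.: LeAP-SSN: a semismooth Newton method with global convergence rates. arXiv:2508.16468 (2025)
2. Armijo, N.F., Bello-Cruz, Y., Haeser, G.: On the convergence of iterative schemes for solving a piecewise linear system of equations. arXiv:2206.06945 (2022)
3. Ben Gharbia, I., Gilbert, J.Ch.: Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. Math. Program. **134**, 349–364 (2012)
4. Bousselmi, N., Hendrickx, J.M., Glineur, F.: Interpolation conditions for linear operators and applications to performance estimation problems. SIAM J. Optim. **34** (2024)
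5. Burke, J.V., Xu, S.: The global linear convergence of a noninterior path-following algorithm for linear complementarity problems. Math. Oper. Res. **23**, 719–734 (1998)
6. Cartis, C., Gould, N.I.M., Toint, Ph.L.: On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. SIAM J. Optim. **20**, 2833–2852 (2010)
7. Dai, Y.-H., Diao, R., Liu, X.-W., Zhang, R.-J.: Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376 (2026)
8. Dussault, J.-P., Frappier, M., Gilbert, J.Ch.: A lower bound on the iterative complexity of the Harker and Pang globalization technique of the Newton-min algorithm for solving the linear complementarity problem. EURO J. Comput. Optim. **7**, 359–380 (2019)
9. Gärtner, B., Jaggi, M., Maria, C.: An exponential lower bound on the complexity of regularization paths. J. Comput. Geom. **3**, 168–195 (2012)
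10. Gu, W., Chen, W.-P., Ko, C.-H., Lee, Y.-J., Chen, J.-S.: Two smooth support vector machines for ε-insensitive regression. Comput. Optim. Appl., https://doi.org/10.1007/s10589-017-9975-9 (2017)
11. Jarre, F., Toint, Ph.L.: Simple examples for the failure of Newton's method with line search for strictly convex minimization. Math. Program. **158**, 23–34 (2016)
12. Klee, V., Minty, G.J.: How good is the simplex algorithm? In: Inequalities III, pp. 159–175. Academic Press, New York (1972)
13. Krein, M.G.: The theory of self-adjoint extensions of semi-bounded Hermitian transformations and its applications I. Mat. Sbornik **20**, 431–495 (1947)
14. Lee, Y.-J., Hsieh, W.-F., Huang, C.-M.: ε-SSVR: a smooth support vector machine for ε-insensitive regression. IEEE Trans. Knowl. Data Eng. **17**, 678–685 (2005)
15. Polyak, B., Tremba, A.: New versions of Newton method: step-size choice, convergence domain and under-determined equations. Optim. Methods Softw. **35**, 1272–1303 (2020)
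16. Qi, L., Sun, D., Zhou, G.: A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities. Math. Program. **87**, 1–35 (2000)
17. Riesz, F., Sz.-Nagy, B.: Functional Analysis. Ungar, New York (1955)
18. Telgarsky, M.: Benefits of depth in neural networks. In: Proceedings of the 29th Conference on Learning Theory, pp. 1517–1539 (2016)
19. Yin, J., Li, Q.: A semismooth Newton method for support vector classification and regression. Comput. Optim. Appl. **73**, 477–508 (2019)
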